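# Optimal Robust Prediction by Maximum Likelihood with Student's *t*-distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Some sequential criteria for linear regression use a Student's $t$-distribution whose degrees of freedom grow linearly with the sample size. We show that fitting such a distribution by maximum likelihood is an optimal way to estimate a mean when the noise is known only to have finite variance. For every number of degrees of freedom $\nu>1$, we determine the exact worst-case error exponent of the fitted location. For an explicit $\nu\approx 3n/\log(2/\delta)$, the error is below $\sigma\sqrt{(2/\delta)^{2/n}-1}$ with probability at least $1-\delta$. This holds for every sample size $n$, every $\delta$ and every distribution with variance $\sigma^2$, and the estimator does not use $\sigma$. No estimator has a better exponent, even if it knows $\sigma$, and every other $\nu$ has a worse one. The bound improves on Catoni's bound for known variance and removes the asymptotic slack in the bound of Lee and Valiant for unknown variance. We derive consequences for sequential prediction, regression and subset selection.

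## Introduction

Student's $t$-distribution is the usual replacement for the Gaussian when a linear model has to cope with outliers (Lange, Little, and Taylor 1989). Its degrees of freedom $\nu$ are normally fixed at a small value or estimated from the data (Ng et al. 2026).

Sequential prediction leads to a third choice. In Sequentially Normalized Least Squares (Rissanen, Roos, and Myllymäki 2010) and in the hybrid criterion of Määttä and Roos (2016), $\nu$ grows linearly with the sample size. Määttä and Roos found in simulations that this makes subset selection more robust, and they proposed optimizing the scale parameter. Their work leaves open how much robustness such a nearly Gaussian density can provide, and whether linear growth is the right rate.

We study these questions in the model

$$y_t=\boldsymbol z_t\boldsymbol\beta+\varepsilon_t, \tag{1}$$

where the rows $\boldsymbol z_t\in\mathbb R^q$ are fixed and the $\varepsilon_t$ are independent with zero mean and finite variance. Both criteria above center the $t$-density at the least squares prediction. We instead fit both the center and the scale by maximum likelihood.

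The basic case is the intercept-only model, in which the task is to estimate a mean $\mu$ from $n$ observations with variance $\sigma^2$. Least squares gives the sample mean, whose worst-case error at confidence $1-\delta$ is of order $\sigma/\sqrt{n\delta}$ (Catoni 2012). When $\sigma$ is known and $n>2\log(2/\delta)$, Catoni's estimator achieves the error

$$\sigma\sqrt{\frac{2\log(2/\delta)}{n-2\log(2/\delta)}}. \tag{2}$$

Van Parys and Zwart (2026) construct optimal estimators under known moment bounds by convex analysis. For unknown $\sigma$, Lee and Valiant (2021) designed an estimator with error $(1+o(1))\sigma\sqrt{2\log(1/\delta)/n}$, where the $o(1)$ vanishes as $\delta\to0$ and $\log(1/\delta)/n\to0$. Rubtsov (2026) gives explicit finite-sample factors for another estimator with a fitted scale.

We prove that the classical $t$-likelihood estimator, with a suitable $\nu$, achieves the error

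$$\sigma\, r(n,\delta),\qquad r(n,\delta):=\sqrt{(2/\delta)^{2/n}-1}, \tag{3}$$

for all $n$ and $\delta$ without knowing $\sigma$. Since $e^x-1<x/(1-x)$ for $0<x<1$, the bound (3) is always smaller than (2). It requires no symmetry and no higher moments.

We first define the estimator and examine it on two-valued data. We then show that such data determine its worst-case exponent, and we optimize over $\nu$. After that come the sequential and regression results, a numerical comparison, and some open problems.

## The Student Predictor

### Definition

Fix $\nu>1$ and write

$$p:=\frac{\nu}{\nu+1},\qquad \kappa:=\frac{\nu-1}{\nu+1}.$$

The $t$-density with location $\mu$ and scale $\lambda$ is proportional to $\lambda^{-1}\big(1+(x-\mu)^2/(\nu\lambda^2)\big)^{-(\nu+1)/2}$. If every value occurs fewer than $np$ times in a sample $\boldsymbol x_{1:n}$, then the likelihood has a unique maximizer $(\widehat\mu_\nu,\widehat\lambda)$, with $\widehat\lambda>0$ (Kent and Tyler 1991). Otherwise exactly one value occurs at least $np$ times, and we define $\widehat\mu_\nu$ to be that value, as in Dudley, Sidenko, and Wang (2009). We call $\widehat\mu_\nu(\boldsymbol x_{1:n})$ the *Student predictor*.

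In the first case, the likelihood equations say that the empirical distribution $Q$ of the numbers $(x_t-\widehat\mu_\nu)/(\widehat\lambda\sqrt\nu)$ satisfies

$$\int\frac{x}{1+x^2}\,dQ=0,\qquad \int\frac{1}{1+x^2}\,dQ=p. \tag{4}$$

Thus $\widehat\mu_\nu$ is a weighted mean whose weights fall short of one by a total of $n/(\nu+1)$.

### Two-Valued Data

If the sample takes only the values $\pm1$, then $\widehat\mu_\nu$ is $\bar x/\kappa$ clipped to $[-1,1]$ (Lemma 7 below). For $r>0$ and $-1<s\le1$, define

$$b_r(s):=\frac{s-r\sqrt{1+r^2-s^2}}{1+r^2}.$$

This is the unique $b\in(-1,1)$ with

$$b+r\sqrt{1-b^2}=s. \tag{5}$$

For the distribution on $\{\pm1\}$ with mean $b_r(s)$, the predictor therefore overshoots by at least $r$ standard deviations exactly when $\bar x\ge\kappa s$.

Let $\operatorname{kl}(a,b)$ be the Kullback–Leibler divergence between the distributions on $\{\pm1\}$ with means $a$ and $b$, and put

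$$K(s):=\operatorname{kl}\big(\kappa s,b_r(s)\big),\qquad J(\nu,r):=\min_{-1<s\le1}K(s). \tag{6}$$

The minimum exists because $K(s)\to\infty$ as $s\to-1$. The function $\kappa s-b_r(s)$ is concave and positive near $-1$. It is positive at $1$ exactly when $r^2>1/\nu$. Hence $J(\nu,r)>0$ if and only if $r^2>1/\nu$.

## The Optimal Degrees of Freedom

Our first theorem says that no distribution has a worse exponent than the two-valued ones, and that the resulting bound needs no prefactor. All proofs are in the appendix.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent, with*

$$\mu:=\frac1n\sum_t\mathrm E[X_t],\qquad \sigma^2:=\frac1n\sum_t\mathrm E[(X_t-\mu)^2]\in(0,\infty).$$

*Then for all $\nu>1$ and $r>0$,*

$$\Pr[\widehat\mu_\nu-\mu\ge r\sigma]\le e^{-nJ(\nu,r)},$$

*and the same bound holds for $\mu-\widehat\mu_\nu$. For each $\nu$ and $r$, there is an i.i.d. two-valued sequence for which the probability is $e^{-nJ(\nu,r)+o(n)}$.*

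A small $\nu$ biases the predictor under skewed noise, while a large $\nu$ exposes it to outliers. The best balance has a closed form.

**Theorem 2.** *For all $\nu>1$ and $r>0$, we have $J(\nu,r)\le\frac12\log(1+r^2)$. Equality holds if and only if $\nu$ equals*

$$\nu(r):=\frac{u+\tanh u}{u-\tanh u},\qquad u:=\operatorname{arsinh}r. \tag{7}$$

**Corollary 3.** *In the setting of Theorem 1,*

$$\Pr[\widehat\mu_{\nu(r)}-\mu\ge r\sigma]\le(1+r^2)^{-n/2}. \tag{8}$$

*In particular, if $0<\delta<1$ and $r=r(n,\delta)$, then $|\widehat\mu_{\nu(r)}-\mu|<\sigma r$ with probability at least $1-\delta$.*

No other estimator can improve the exponent in (8). The next theorem is a standard two-point argument. Its exponent is the extremal Hellinger exponent for given means and variances (Nishiyama 2020).

**Theorem 4.** *Fix $n$, $r>0$ and $\sigma>0$, and let $\widehat\mu$ be any estimator, possibly depending on all three. There is an i.i.d. sample with variance $\sigma^2$ for which*

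$$\Pr[|\widehat\mu-\mu|\ge r\sigma]\ge\frac{(1+r^2)^{-n/2}}{5(1+2r)\sqrt{1+nr^2}}.$$

So for $r=r(n,\delta)\le1$, knowing the scale and choosing the estimator freely can reduce the failure probability $\delta$ by a factor of at most $O(\sqrt{\log(2/\delta)})$.

To interpret (7), let $L=\log(2/\delta)$. A Taylor expansion gives

$$\nu\big(r(n,\delta)\big)=\frac{3n}{L}+\frac25+O\!\left(\frac Ln\right)\qquad\text{as }L/n\to0.$$

At a fixed confidence level, the degrees of freedom thus grow linearly. The total weight removed in (4) is then about $L/3$. This matches the constant found by Lee and Valiant (2021), whose estimator removes a total weight of $\frac13\log(1/\delta)$ by a different rule.

In the intercept-only model, the hybrid criterion uses $\nu=n-1$ after $n$ observations. This corresponds to $r\sim\sqrt{6/n}$, for which the bound (8) tends to $e^{-3}\approx0.05$.

## Sequential Prediction and Regression

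### Sequential Prediction

Corollary 3 has versions that hold at all later times and under dependence.

**Theorem 5.** *Let $r,\sigma>0$ and $\nu=\nu(r)$.*

*(a) If $X_1,X_2,\dots$ are i.i.d. with mean $\mu$ and variance $\sigma^2$, then*

$$\Pr\big[\widehat\mu_\nu(\boldsymbol X_{1:t})-\mu\ge r\sigma\text{ for some }t\ge n\big]\le e\,(1+r^2)^{-n/2}.$$

*(b) If each $X_t$ has conditional mean $\mu$ and conditional variance at most $\sigma^2$ given the past, then (8) holds with an additional factor $n+1$.*

Part (a) gives a schedule of growing degrees of freedom. Choose $1=n_1<n_2<\cdots$, set $r_k=r\big(n_k,\delta/(ek(k+1))\big)$, and use $\nu(r_k)$ for $n_k\le t<n_{k+1}$. By a union bound, with probability at least $1-\delta$ the error is below the corresponding $\sigma r_k$ at every time $t$.

If $n_k=\lfloor e^{k/\log k}\rfloor$ for large $k$, then $\nu\sim3t/\log\log t$. The error bound is then asymptotic to $\sigma\sqrt{2\log\log t/t}$, with the constant of the law of the iterated logarithm. Time-uniform bounds for Catoni's estimator with a known variance bound were given by Wang and Ramdas (2023).

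### Regression and Subset Selection

Suppose that a new block of $n$ observations from (1) arrives, with a design matrix $\boldsymbol Z$ of rank $q$. Let $\widetilde{\boldsymbol\beta}$ be any estimate computed from earlier blocks, and let $e_t=y_t-\boldsymbol z_t\widetilde{\boldsymbol\beta}$ be its prediction errors. To predict at a fixed row $\boldsymbol z$, put $w_t=\boldsymbol z(\boldsymbol Z^{\mathrm T}\boldsymbol Z)^{-1}\boldsymbol z_t^{\mathrm T}$ and

$$\widehat y:=\boldsymbol z\widetilde{\boldsymbol\beta}+\widehat\mu_\nu(nw_1e_1,\dots,nw_ne_n). \tag{9}$$

With the sample mean in place of $\widehat\mu_\nu$, this would be the least squares prediction from the new block.

**Theorem 6.** *Let $r=r(n,\delta)$, $\nu=\nu(r)$, $\sigma_t^2=\mathrm{Var}[\varepsilon_t]$ and $\Delta_t=\boldsymbol z_t(\boldsymbol\beta-\widetilde{\boldsymbol\beta})$. Conditionally on the earlier blocks, with probability at least $1-\delta$,*

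$$(\widehat y-\boldsymbol z\boldsymbol\beta)^2\le nr^2\sum_{t=1}^nw_t^2(\sigma_t^2+\Delta_t^2).$$

Here $\sum_tw_t^2\sigma_t^2$ is the variance of the least squares prediction, and $nr^2\sim2L$ when $L=o(n)$. Once the $\Delta_t$ are small, (9) therefore satisfies essentially the Chernoff bound that least squares satisfies under Gaussian noise.

The update itself makes the $\Delta_t$ small. Apply (9) with each unit vector as $\boldsymbol z$ to obtain $\widehat{\boldsymbol\beta}$. If the rows are bounded, the eigenvalues of $\boldsymbol Z^{\mathrm T}\boldsymbol Z/n$ are bounded away from zero, and $\sigma_t\le\sigma$, then with probability at least $1-q\delta$,

$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le O(r^2)\big(\sigma^2+\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\big).$$

For subset selection, suppose that a scale $\lambda^2\ge\max_t(\sigma_t^2+\Delta_t^2)$ is supplied. Keep covariate $j$ when $|\widehat\beta_j|$ exceeds $\lambda r\sqrt{n[(\boldsymbol Z^{\mathrm T}\boldsymbol Z)^{-1}]_{jj}}$. With probability at least $1-q\delta$, this keeps no irrelevant covariate, and it keeps every covariate whose $|\beta_j|$ exceeds twice the threshold.

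The choice $\delta=2/\sqrt n$ gives $nr^2\sim\log n$, which is the threshold of BIC at noise scale $\lambda$. Each irrelevant covariate then enters with probability at most $2/\sqrt n$, whatever the shape of the noise.

## Numerical Comparison

The table compares guaranteed errors for the mean, as multiples of $\sigma\sqrt{2\log(1/\delta)/n}$. The entries are evaluations of bounds, and no simulation is involved. Rubtsov's values are quoted from that paper.

| $n$ | $\delta$ | Sample mean (Chebyshev) | Catoni ($\sigma$ known) | Rubtsov | Student predictor | $\nu$ (rounded) |
|---|---|---|---|---|---|---|
| 100 | 0.05 | 1.8270 | 1.1530 | – | 1.1305 | 82 |
| 100 | 0.001 | 8.5078 | 1.1391 | – | 1.0901 | 40 |
| 5000 | 0.05 | 1.8270 | 1.1105 | 1.3117 | 1.1101 | 4067 |
| 5000 | 0.001 | 8.5078 | 1.0506 | 1.1478 | 1.0498 | 1974 |

At $n=5000$, almost all of the Student predictor's excess over one comes from dividing $\delta$ between the two tails.

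## Discussion and Open Problems

Maximum likelihood with a $t$-distribution attains the best possible error exponent over all distributions with finite variance. In this role, $\nu$ is set by the sample size and the desired confidence, and it does not describe the tails of the noise. Some dependence on the confidence level is unavoidable for any estimator (Devroye et al. 2016). Having to fit the scale costs nothing in the exponent.

Our optimality statement concerns the intercept-only model. It is exact in the exponent, and it leaves the explicit factor of Theorem 4 in the probability. For general designs, we have analyzed the update (9), whose bound contains the error of the preceding estimate. The worst-case tails of the joint $t$-likelihood estimator of $\boldsymbol\beta$ remain open. It would also be interesting to know the smallest valid factor in Theorem 5(b).

## Appendix: Proofs of Theorems

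We need three lemmas. Let $\mathcal Q$ be the set of probability measures on $\mathbb R$ that satisfy (4).

**Lemma 7.** *A two-point set supports a member of $\mathcal Q$ if and only if it is $\{-A,B\}$ with $A,B>0$ and $AB=1/\nu$. If the affine map taking $-A,B$ to $-1,1$ takes $0$ to $s$, then the image of this member has mean $\kappa s$. Consequently, for a sample in $\{\pm1\}$, the predictor $\widehat\mu_\nu$ is $\bar x/\kappa$ clipped to $[-1,1]$.*

*Proof.* No point mass satisfies (4). The first equation therefore forces the two points to have opposite signs, with weights proportional to $B(1+A^2)$ and $A(1+B^2)$. These sum to $(A+B)(1+AB)$, so the second equation reads $1/(1+AB)=p$, that is, $AB=1/\nu$.

The mean is then $(B-A)/(\nu+1)$. The map $x\mapsto(2x+A-B)/(A+B)$ sends it to $\kappa(A-B)/(A+B)=\kappa s$. This proves the last claim when $|\bar x|<\kappa$. When $|\bar x|\ge\kappa$, one value occurs at least $np$ times and the claim holds by definition. □

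The second lemma is due to Ming et al. (2026, Theorem 5.2). We include a continuous version of their argument.

**Lemma 8.** *If $W_1,\dots,W_n\ge0$ are independent and $\frac1n\sum_t\mathrm E[W_t]\le1$, then for all $x>0$,*

$$\Pr\Big[\max_{0\le\theta\le1}\prod_t(1-\theta+\theta W_t)\ge x\Big]\le\frac1x.$$

*Proof.* We may assume $x>1$. Let $a_t=\mathrm E[W_t]$, and for $\theta<1$ put

$$f_t(\theta)=\frac{1-\theta+\theta W_t}{1-\theta+\theta a_t},\qquad M(\theta)=\prod_tf_t(\theta).$$

By the AM–GM inequality, $M(\theta)$ is at least the product in the statement. Fix $1<x'<x$ and $\theta_0<1$, and let $\tau$ be the first $\theta$ with $M(\theta)=x'$ (infinite if there is none). Then

$$\mathrm E[M(\tau\wedge\theta_0)]=1+\int_0^{\theta_0}\sum_t\frac{\mathrm E\big[(W_t-a_t)\mathbf 1\{\tau>\theta\}\prod_{j\ne t}f_j(\theta)\big]}{(1-\theta+\theta a_t)^2}\,d\theta.$$

Given the other variables, $\mathbf 1\{\tau>\theta\}$ is nonincreasing in $W_t$, so each expectation in the sum is nonpositive. Hence $\Pr[\tau\le\theta_0]\le1/x'$. The event in the statement implies $\tau<1$. Let $\theta_0\uparrow1$ and then $x'\uparrow x$. □

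The third lemma is the main step, and it holds for every individual sample. Its left-hand side has the dual form of a minimum divergence (Honda and Takemura 2010). Duality over distributions is also central to the analysis of Lee and Valiant (2021).

**Lemma 9.** *For every sample $\boldsymbol x_{1:n}$, every $r>0$ and every $a<\widehat\mu_\nu$,*

$$\max_{0\le\theta\le1}\frac1n\sum_t\log\left(1-\theta+\theta(1+r^2)\Big(\frac{x_t-a}{\widehat\mu_\nu-a}\Big)^2\right)\ge J(\nu,r).$$

*Proof.* Write $C^2=1+r^2$ and $J=J(\nu,r)$. If $J=0$, take $\theta=0$. Otherwise $pC^2>1$, and $\theta_1:=(pC^2-1)/(C^2-1)\in(0,1)$ satisfies

$$p\log(1-\theta_1+\theta_1C^2)+(1-p)\log(1-\theta_1)=K(1)\ge J. \tag{10}$$

This settles the case in which $\widehat\mu_\nu$ occurs at least $np$ times.

For the other case, define

$$\ell(Q,c,\theta):=\int\log\big(1-\theta+\theta C^2(1+cx)^2\big)\,dQ,\qquad F(Q,c):=\sup_{0\le\theta<1}\ell(Q,c,\theta).$$

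The left-hand side in the lemma is $F(Q,c)$, with $Q$ as in (4) and $c=\widehat\lambda\sqrt\nu/(\widehat\mu_\nu-a)$. It suffices to prove that $F^*:=\inf\{F(Q,c):Q\in\mathcal Q,\ c>0\}$ is at least $J$. Suppose that $F^*<J$.

*(a) The infimum is attained.* Take a minimizing sequence $(Q_k,c_k)$. By (4), every $Q\in\mathcal Q$ and $R>0$ satisfy

$$Q(|x|\le R)\ge p-\frac1{1+R^2},\qquad Q(|x|>R)\ge1-p-R^2.$$

If $c_k\to0$ along a subsequence, the first inequality with large $R$ and (10) give $\liminf\ell(Q_k,c_k,\theta_1)\ge J$. If $c_k\to\infty$, the second with small $R$ gives $\ell(Q_k,c_k,\frac12)\to\infty$. Both are impossible, so we may assume $c_k\to c\in(0,\infty)$.

Since $\ell(Q_k,c_k,\frac12)$ is bounded, the $Q_k$ are tight. A subsequence converges weakly to some $Q$, which lies in $\mathcal Q$ because the integrands in (4) are bounded and continuous. For $\theta<1$, the integrand of $\ell$ is continuous in $(c,x)$ and bounded below, so $F$ is lower semicontinuous. Thus $F(Q,c)=F^*$. In particular, $\int\log(1+x^2)\,dQ<\infty$. Fix this pair $(Q,c)$.

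*(b) First-order conditions.* By (4) and the Cauchy–Schwarz inequality,

$$p^2=\Big(\int\frac{1+cx}{1+x^2}\,dQ\Big)^2\le p\int(1+cx)^2\,dQ.$$

So the right derivative of $\ell(Q,c,\cdot)$ at zero is at least $pC^2-1>0$. The function is strictly concave on $[0,1)$, and it is continuous on $[0,1]$ if we allow the value $-\infty$ at $1$. It therefore has a unique maximizer $\theta^*\in(0,1]$.

Let $Q'\in\mathcal Q$ have finite support, and let $\theta_\epsilon\in[0,1]$ maximize $\ell((1-\epsilon)Q+\epsilon Q',c,\cdot)$. Then

$$F^*\le(1-\epsilon)\ell(Q,c,\theta_\epsilon)+\epsilon\,\ell(Q',c,\theta_\epsilon).$$

Since $\ell(Q,c,\cdot)\le F^*$, this gives $\ell(Q',c,\theta_\epsilon)\ge F^*$. Since $\ell(Q',c,\cdot)$ is bounded above, it also gives $\ell(Q,c,\theta_\epsilon)\to F^*$ as $\epsilon\to0$, and hence $\theta_\epsilon\to\theta^*$. Therefore

$$\ell(Q',c,\theta^*)\ge F^*\quad\text{for all finitely supported }Q'\in\mathcal Q. \tag{11}$$

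By Lemma 7, some such $Q'$ has an atom at $-1/c$. It has $\ell(Q',c,1)=-\infty$, so $\theta^*<1$.

Next, let $\theta(c')$ maximize $\ell(Q,c',\cdot)$. By concavity and pointwise convergence, $\theta(c')\to\theta^*$ as $c'\to c$. Moreover,

$$\ell(Q,c',\theta(c'))\ge F^*\ge\ell(Q,c,\theta(c')).$$

Near $(c,\theta^*)$, the derivatives of the integrand in $c$ and $\theta$ are bounded uniformly in $x$. Applying the mean value theorem on both sides of $c$ gives $\partial_c\ell(Q,c,\theta^*)=0$. We also have $\partial_\theta\ell(Q,c,\theta^*)=0$. With $G(x):=1-\theta^*+\theta^*C^2(1+cx)^2$, these equations are

$$\int\frac{x(1+cx)}{G(x)}\,dQ=0,\qquad\int\frac{C^2(1+cx)^2-1}{G(x)}\,dQ=0. \tag{12}$$

*(c) A supporting function.* The map $\phi(x)=(x,1)/(1+x^2)$ traces the circle with center $(0,\frac12)$ and radius $\frac12$, except for the origin. The point $v_0=(0,p)$ is interior to its convex hull.

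On that hull, let $\Phi(v)$ be the infimum of $\int\log G\,dQ'$ over finitely supported probability measures with $\int\phi\,dQ'=v$. This function is finite and convex, and $\Phi(v_0)\ge F^*$ by (11). A subgradient $\zeta$ at $v_0$ gives

$$\log G(x)\ge F^*+\langle\zeta,\phi(x)-v_0\rangle\quad\text{for all }x. \tag{13}$$

Both sides have $Q$-integral $F^*$, so equality holds on the support of $Q$.

*(d) The support has two points.* By (4), the support meets $(0,\infty)$. The first equation in (12) then shows that it also meets $(-1/c,0)$.

Change variables to $t=C(1+cx)\sqrt{\theta^*/(1-\theta^*)}$. Then $G=(1-\theta^*)(1+t^2)$, and $1+x^2$ is a positive multiple of $t^2-2ht+k$ for some $h,k>0$. Multiplying (13) by this quadratic gives

$$f(t):=(t^2-2ht+k)\log(1+t^2)-\pi(t)\ge0,$$

where $\pi$ is a polynomial of degree at most two. The function $f$ vanishes on the transformed support, which contains two points $0<t_1<t_2$. Differentiation gives

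$$f'''(t)=\frac{4\big[t^5+ht^4+(k+3)t^3+6ht^2+(6-3k)t-3h\big]}{(1+t^2)^3}.$$

Whatever the sign of $6-3k$, the coefficients change sign once. By Descartes' rule, $f'''$ has exactly one positive zero. By Rolle's theorem, $f'$ has at most three zeros in $[0,\infty)$. These must be $t_1$, $t_2$ and a point between them.

It follows that $f$ has no other zero in $[0,\infty)$, and that $f'<0$ on $[0,t_1)$. In particular, $\pi'(0)=-f'(0)>0$. For $t>0$, we then have

$$f(-t)-f(t)=4ht\log(1+t^2)+2\pi'(0)t>0,$$

so $f$ has no negative zero. Hence $Q$ is supported on exactly two points.

*(e) Conclusion.* Define $dP=dQ/G$. The second equation in (12) shows that $P$ is a probability measure with $\int(1+cx)^2\,dP=C^{-2}$. The first then gives $\int(1+cx)\,dP=C^{-2}$. So $P$ has mean $-r^2/(cC^2)$ and standard deviation $r/(cC^2)$, and its mean plus $r$ standard deviations equals zero.

Map the two support points to $-1$ and $1$, and let $s$ be the image of zero. The image of $Q$ has mean $\kappa s$ by Lemma 7. The image of $P$ has mean $b_r(s)$ by (5). Thus

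$$F^*=\int\log\frac{dQ}{dP}\,dQ=K(s)\ge J,$$

which is a contradiction. □

*Proof of Theorem 1.* Put $a=\mu-\sigma/r$ and

$$W_t:=\frac{(1+r(X_t-\mu)/\sigma)^2}{1+r^2}.$$

The expectations of the $W_t$ average to one. If $\widehat\mu_\nu\ge\mu+r\sigma$, then $\widehat\mu_\nu-a\ge\sigma(1+r^2)/r$, and so $(1+r^2)(X_t-a)^2/(\widehat\mu_\nu-a)^2\le W_t$. Lemma 9 gives the implication

$$\widehat\mu_\nu-\mu\ge r\sigma\quad\Longrightarrow\quad F_n:=\max_{0\le\theta\le1}\frac1n\sum_{t=1}^n\log(1-\theta+\theta W_t)\ge J(\nu,r). \tag{14}$$

The upper bound follows from Lemma 8. Replacing $X_t$ by $-X_t$ gives the other tail.

For sharpness, let $s$ attain the minimum in (6), and take the distribution on $\{\pm1\}$ with mean $b_r(s)$. By Lemma 7, the event occurs if exactly $\lceil n(1+\kappa s)/2\rceil$ observations equal $1$. By Stirling's formula, this has probability $e^{-nK(s)+o(n)}$. □

*Proof of Theorem 2.* Let $T=\tanh u$ and $\eta=1-\kappa$. For $s=\tanh\alpha\in(-1,1)$, put

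$$M=\cosh^2\alpha,\qquad w=\operatorname{arsinh}(r\cosh\alpha),\qquad\rho=s\tanh w.$$

Equation (5) gives $b_r(s)=\tanh(\alpha-w)$. Also $d\alpha/ds=M$ and $dw/d\alpha=\rho$. The derivative of $\operatorname{kl}(a,b)$ in $a$ is $\operatorname{artanh}a-\operatorname{artanh}b$, and its derivative in $\operatorname{artanh}b$ is $b-a$. Hence

$$K'(s)=\kappa\big(\operatorname{artanh}(\kappa s)-\alpha+w\big)+\eta Ms-(\kappa+\eta M)\tanh w. \tag{15}$$

In particular,

$$K(0)=\log\cosh u=\tfrac12\log(1+r^2),\qquad K'(0)=\kappa u-T.$$

This proves the upper bound on $J$. The bound is strict unless $\kappa=T/u$, which is equivalent to (7). It remains to show that $K$ is convex when $\kappa=T/u$.

We will use the inequalities

$$1-\kappa^3\le T^2\le3\eta. \tag{16}$$

The first is the inequality $\sinh u\,(\cosh u)^{-1/3}\ge u$ of Lazarević (1966). It holds because the derivative of the left side is $\frac23(\cosh u)^{2/3}+\frac13(\cosh u)^{-4/3}\ge1$. The second follows from $u=\sum_{j\ge0}T^{2j+1}/(2j+1)\ge T/(1-T^2/3)$.

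Define $\tau:=T^2/(1-\kappa^2)-1$. By the first inequality in (16),

$$\tau\ge\frac{\kappa^2}{1+\kappa}. \tag{17}$$

Differentiating (15) and substituting $y:=1-\rho^2=(1+r^2)/(1+r^2M)$ gives

$$\begin{aligned}\frac{K''(s)}{M^2}&=2\eta-\frac{1-\kappa^2}{\kappa^2+(1-\kappa^2)M}-\rho\left[2\eta-\frac{\kappa r^2-\eta}{1+r^2M}\right]\\&=2\eta-\frac{T^2y}{1+\tau y}-\rho\big[2\eta-(T^2-\eta)y\big].\end{aligned}$$

The last bracket is nonnegative by (16), so it suffices to consider $0\le\rho<1$. Since $T^2=\eta(1+\kappa)(1+\tau)$, the expression factors as $\eta(1-\rho)^2H/(1+\tau y)$, where

$$H=(2+\rho)(1+\tau-\tau\rho^2)-(1+\kappa)(1+\tau)(1+\rho)(1-\tau\rho-\tau\rho^2).$$

If $1-\tau\rho-\tau\rho^2\le0$, then $H>0$. Otherwise $1-\tau\rho^2>0$, and we use

$$1+\tau-\tau\rho^2\ge(1+\tau)(1-\tau\rho^2),\qquad1-\tau\rho-\tau\rho^2\le(1-\tau\rho)(1-\tau\rho^2).$$

Together with (17), these give

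$$\frac{H}{(1+\tau)(1+\rho)(1-\tau\rho^2)}\ge\frac1{1+\rho}-\kappa+(1+\kappa)\tau\rho\ge\frac{\kappa}{1+\kappa\rho}-\kappa+\kappa^2\rho\ge0.$$

Thus $K$ is convex with $K'(0)=0$, and $J=K(0)$. □

Corollary 3 follows by combining Theorems 1 and 2.

*Proof of Theorem 4.* By scaling, take $\sigma=1$. Let $u=\operatorname{arsinh}r$ and $C=\cosh u$. Let $P_\pm$ give probability $e^{\pm\epsilon u}/(2C)$ to the point $\epsilon C$, for $\epsilon\in\{\pm1\}$. These distributions have means $\pm r$ and variance one.

Every estimate is at distance at least $r$ from one of the two means. The two error probabilities therefore sum to at least

$$\sum_{\boldsymbol x}\min\{P_+^n(\boldsymbol x),P_-^n(\boldsymbol x)\}=C^{-n}\,\mathrm E\big[e^{-u|S_n|}\big],$$

where $S_n$ is a sum of $n$ independent uniform signs. For even $k\le n$, we have $\cos^k(uv)\ge(1-nr^2v^2)_+$. The characteristic function of the Cauchy distribution then gives

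$$\mathrm E\big[e^{-u|S_k|}\big]=\int\frac{\cos^k(uv)}{\pi(1+v^2)}\,dv\ge\frac1\pi\int\big(1-(1+nr^2)v^2\big)_+\,dv=\frac4{3\pi\sqrt{1+nr^2}}.$$

For odd $n$, use $|S_n|\le|S_{n-1}|+1$ and $e^u\le1+2r$. The larger error probability is at least half the sum, and $2/(3\pi)>1/5$. □

*Proof of Theorem 5.* The implication (14) holds for every sample. Here $J=\frac12\log(1+r^2)$.

*(a)* We use the reverse submartingale method of Manole and Ramdas (2023). Let $\mathcal G_t$ be generated by the symmetric functions of $W_1,\dots,W_t$ together with $W_{t+1},W_{t+2},\dots$.

The maximum of an average is at most the average of the maxima. So $F_{t+1}$ is at most the average of the $t+1$ leave-one-out versions of $F_t$, and this average is $\mathrm E[F_t\mid\mathcal G_{t+1}]$. Hence $(nF_t-nJ+1)_+$, for $t\ge n$, is a reverse submartingale. Doob's inequality and Lemma 8 give

$$\Pr[F_t\ge J\text{ for some }t\ge n]\le\mathrm E[(nF_n-nJ+1)_+]\le\int_{nJ-1}^\infty e^{-x}\,dx=e^{1-nJ}.$$

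*(b)* We use the usual uniform mixture over $\theta$. Write

$$\Pi(\theta):=\prod_t(1-\theta+\theta W_t)=\sum_{k=0}^nA_k\binom nk\theta^k(1-\theta)^{n-k},\qquad A_k\ge0.$$

Then $\max_\theta\Pi(\theta)\le\sum_kA_k=(n+1)\int_0^1\Pi(\theta)\,d\theta$. Each $W_t$ has conditional expectation at most one, so $\mathrm E[\Pi(\theta)]\le1$. Markov's inequality and (14) finish the proof. □

*Proof of Theorem 6.* Condition on the earlier blocks. The variables $X_t=nw_te_t$ are independent. Since $\sum_tw_t\boldsymbol z_t=\boldsymbol z$, their means average to $\mu=\boldsymbol z(\boldsymbol\beta-\widetilde{\boldsymbol\beta})$. Thus $\widehat y-\boldsymbol z\boldsymbol\beta=\widehat\mu_\nu-\mu$. Moreover,

$$\frac1n\sum_t\mathrm E[(X_t-\mu)^2]\le\frac1n\sum_t\mathrm E[X_t^2]=n\sum_tw_t^2(\sigma_t^2+\Delta_t^2).$$

If the left side is zero, then $\widehat\mu_\nu=\mu$ almost surely. Otherwise apply Corollary 3. □
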